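\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\clk}{\mathrm{clk}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of the Fourth State: Signed-Zero Ternary\\
Has No Computable Escape-Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signed-Zero Ternary (SZT) quantization multiplies the gradient of a near-zero
weight by its stored sign. A one-weight diffusion model has been used to argue
that this shortens dead-zone escape and training times. We show that no such
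guarantee extends to the training algorithm itself. There is a single
least-squares problem, with Hessian arbitrarily close to the identity, on which
full-batch SZT started near the origin runs a universal computer whose input is
the learning rate $\alpha$. Escape is therefore undecidable, and no computable
function of $1/\alpha$ bounds the finite escape times. For balanced ternary on
any fixed strongly convex quadratic, they are polynomial in $1/\alpha$.
We also prove that retuning the dead-zone multipliers does not help.
\end{abstract}

\section{Introduction}

A ternary weight stored in two bits leaves one code word free. Uhlmann
\cite{uhlmann} uses it to record the sign of a latent weight in the dead zone
$[-\Delta,\Delta]$, and multiplies that weight's gradient by the recorded sign.
Working with an Ornstein--Uhlenbeck proxy for one weight, he argues that the
resulting SZT rule escapes the dead zone exponentially faster than balanced
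ternary (BT). He then states an iteration bound of order
$1/(\alpha\varepsilon)$ for reaching excess risk $\varepsilon$
\cite[Section~3.5]{uhlmann}.

We ask how much of this survives when the proxy is replaced by the actual update
and the weights interact. We take a very favorable setting: a strongly convex
quadratic loss, exact gradients, and small steps. Even here SZT obeys no
computable bound, while BT obeys an explicit one.

\subsection{Motivation: why a lower bound matters}

It is easy to make SZT fail on one weight (Section~\ref{sec:trap}). Such an
example leaves three natural repairs open. One could bound the running time of
only those runs that succeed. One could look for a test that identifies those
runs. Or one could replace the sign by better-chosen multipliers.

We rule out all three. The first two fail because training simulates arbitrary
computation. For the third, consider all rules that scale the gradient by one
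constant on each half of the dead zone, with at least one constant positive.
Escape is decidable exactly when each constant is $0$ or $1$.

\subsection{Related work}

SZT modifies the straight-through estimator (STE) \cite{bengio}. Multipliers
that depend on the code word also appear in trained ternary quantization
\cite{zhu}. Schoenbauer et al.\ \cite{schoenbauer} show that positive Lipschitz
surrogates approximately reproduce the plain STE at small learning rates.
Multipliers with jumps fall outside their hypotheses. Known pathologies of the
STE include non-convergence and weight oscillation \cite{bai,nagel}, and Eamaz
\cite{eamaz} shows that perpetual flipping can accompany either the best or the
worst loss.

The closest hardness result we know is due to Chatziafratis, Roughgarden and
Wang \cite{crw}. They encode polynomial-space computation in online gradient
descent with adversarially ordered examples. Universality is known for specially
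designed networks \cite{abbe,welper}, for replicator dynamics in games
\cite{andrade}, and for general piecewise-affine maps \cite{moore}. Sharma
\cite{sharma} proves NP-hardness of step-size selection for discontinuous
piecewise-quadratic objectives. We obtain unbounded computation from one fixed,
almost perfectly conditioned quadratic, with no example order to exploit. To our
knowledge this is the first undecidability result for straight-through training.

Several tools are borrowed. The programs we simulate come from Minsky
\cite{minsky} and Conway \cite{conway}. Our bound for BT is a quantitative
relative of the perceptron cycling theorem \cite{block}, proved with a potential
of the kind used for polyhedral Skorokhod problems \cite{dupuis,krejci}. Our
hardness proof for BT uses three-phase clocking \cite{goto} to run a directed
network on symmetric couplings, a goal also achieved for Hopfield networks in
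\cite{orponen}. The main new ingredient is the gate of Appendix~\ref{app:machine},
which uses the jump in the multiplier to cancel the curvature of the loss.

Section~\ref{sec:model} defines the training rules. Section~\ref{sec:results}
states the results, and Section~\ref{sec:discussion} discusses their reach.
Complete proofs are in the appendices.

\paragraph{Scope of analysis.}
Our results are worst-case statements about Algorithm~1 of \cite{uhlmann}, run
with full batches, a constant learning rate, and exact unclipped latent weights.
They limit what can be proved about that algorithm. They make no claim about the
diffusion proxy or about typical language-model training.

\section{Balanced Ternary vs.\ Signed-Zero Ternary Training}
\label{sec:model}

\subsection{Formal definition of the training rules}

Fix a rational threshold $\Delta>0$. A latent weight $w$ has a code $q$, a
forward value $v$, and a gradient multiplier $h$:
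\[
\begin{array}{c|cccc}
 & w<-\Delta & -\Delta\le w<0 & 0\le w\le\Delta & w>\Delta\\ \hline
q & -1 & 0^- & 0^+ & +1\\
v & -1 & 0 & 0 & +1\\
h & 1 & \eta_- & \eta_+ & 1
\end{array}
\]
Training of $d$ weights with learning rate $\alpha>0$ is the iteration
\begin{equation}\label{eq:train}
 w_{t+1,i}=w_{t,i}-\alpha\,h(q_{t,i})\,\partial_i\Loss(v_t).
\end{equation}
SZT is the case $(\eta_+,\eta_-)=(1,-1)$, and BT with the plain STE is $(1,1)$.
The variant of BT with no dead-zone gradient, which also appears in
\cite{uhlmann}, is $(0,0)$.

\begin{definition}[Escape]
The escape time of weight $i$ is $\tau_i=\inf\{t:|w_{t,i}|>\Delta\}$.
The problem $\textsc{Escape}(\eta_+,\eta_-)$ takes an index $i$, a rational
strongly convex quadratic $\Loss$, and rational $\Delta,\alpha,w_0$. It asks
whether $\tau_i<\infty$.
\end{definition}

\subsection{The dead-zone trap}\label{sec:trap}

Under SZT, a positive gradient moves a weight down when its code is $0^+$ and up
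when its code is $0^-$. If the steps are shorter than $\Delta$, a weight in the
dead zone therefore stays there as long as its gradient is positive. For
example, on $\Loss(v)=\frac12(v+1)^2$, SZT started at zero never reaches the
optimum $v=-1$, whereas BT reaches it in $O(\Delta/\alpha)$ steps. We will use
this trap as a latch.

\section{Analytical Limits of SZT}\label{sec:results}

\begin{assumption}[Least-squares loss]
The loss is $\Loss(v)=\frac12v^\top Hv-c^\top v$ up to a constant, where $H$ and
$c$ are rational and $H$ is symmetric positive definite. We write $v^\star$ for
its minimizer on $[-1,1]^d$ and call $\Loss(v)-\Loss(v^\star)$ the
\emph{excess loss}.
\end{assumption}

\begin{assumption}[Descent on at least one side]
The multipliers $\eta_+,\eta_-$ are rational, and at least one is positive.
\end{assumption}

Throughout, $\U$ is a fixed set of positive integers that is complete among the
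recursively enumerable (r.e.) sets. Deciding membership in $\U$ is thus
equivalent to the halting problem. It is defined in Appendix~\ref{app:program}.

\subsection{First-passage analysis: no computable bound}

\begin{theorem}[Dead-zone escape]\label{thm:escape}
Suppose $(\eta_+,\eta_-)\notin\{0,1\}^2$, as is the case for SZT, and let
$0<\varepsilon<1$. There are a loss whose Hessian has spectrum in
$[1-\varepsilon,1+\varepsilon]$, an index $o$, a rational $\alpha_0>0$, and a
nonempty open box $\B\subset\mathbb R^d$ with the following property. For all
sufficiently large $n$, if $\alpha=\alpha_0/n$ and $w_0\in\alpha\B$, then
\[
 \boxed{~\tau_o<\infty\iff n\in\U.~}
\]
Moreover, for every computable $F:\mathbb N\to\mathbb N$ there are infinitely
many $n$ such that $F(n)<\tau_o<\infty$ for all $w_0\in\alpha\B$.
\end{theorem}

The loss and the dimension do not depend on $n$, and both the steps and the
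initial weights tend to zero. If $w_0/\alpha$ is drawn from a fixed positive
density, the initialization condition holds with a positive probability
independent of $n$.

\begin{proof}[Sketch (full proof in Appendices~\ref{app:program}--\ref{app:launch})]
We assign a weight, called a gate, to each edge in the flowchart of a counter
program. A gate crosses its threshold for one step whenever its edge is used.
Under BT, the curvature of the loss would leave a lasting displacement after each
crossing. Here the multiplier differs on the two sides of the threshold, so an
oscillating clock weight can cancel that displacement exactly. Gates can then be
reused in any order, however large the Hessian diagonal is. Two weights outside
the dead zone hold the counters. The time needed to cross the dead zone, which
is proportional to $1/\alpha$, supplies the input.
\end{proof}

\subsection{Iteration complexity}

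The same obstruction applies to the loss of the ternary iterates.

\begin{theorem}[Time to reach small loss]\label{thm:loss}
Consider SZT and a rational $\varepsilon\in(0,1)$. There are a loss with
condition number at most $15/\varepsilon$, a rational $\alpha_0>0$, and a
nonempty open box $\B$ such that, for all sufficiently large $n$, with
$\alpha=\alpha_0/n$ and $w_0\in\alpha\B$:
\begin{enumerate}
\item if $n\notin\U$, the excess loss of $v_t$ is at least $1$ for every $t$;
\item if $n\in\U$, it is at most $\varepsilon$ for all sufficiently large $t$.
\end{enumerate}
No computable function of $n$ bounds, for all large $n\in\U$, the first time at
which the excess loss falls below $1$.
\end{theorem}

The proof is in Appendix~\ref{app:latch}. Thus the factor $1/\alpha$ in the
iteration bound of \cite{uhlmann} cannot be replaced by any computable function
that is valid for \eqref{eq:train}. This remains so if the function may depend on
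the loss and only runs that reach the target are counted.

\subsection{The balanced-ternary baseline}

\begin{theorem}[BT is eventually periodic]\label{thm:bt}
Let $\mu$ be the least eigenvalue of $H$ and $\chi$ its condition number. Put
$K=(\|w_0\|_\infty+\Delta)/\alpha+2\|H\|_\infty$, where $\|H\|_\infty$ is the
largest absolute row sum. Under BT,
\begin{equation}\label{eq:disc}
 \Big\|\sum_{s<t}(v_s-v^\star)\Big\|_2\le\frac K\mu(4\chi)^{d/2}
 \qquad\text{for all }t.
\end{equation}
The sequence $q_t$ is eventually periodic. For rational inputs of total bit
length $\ell$, every code vector that ever appears does so within
$2^{\operatorname{poly}(\ell)}$ steps. For a fixed loss and threshold and bounded
$w_0$, it does so within $O(\alpha^{-d})$ steps as $\alpha\to0$.
\end{theorem}

\begin{theorem}[Exact complexity of BT]\label{thm:pspace}
$\textsc{Escape}(1,1)$ is PSPACE-complete, even for Hessians with spectrum in
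$[1-\varepsilon,1+\varepsilon]$, for any fixed $0<\varepsilon<1$.
\end{theorem}

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
$\textsc{Escape}(\eta_+,\eta_-)$ is decidable if both multipliers lie in
$\{0,1\}$, and r.e.-complete otherwise.
\end{corollary}

These three statements are proved in Appendix~\ref{app:bt}. In summary, BT and
SZT share a forward pass and differ in one sign in the backward pass, and that
sign moves escape from PSPACE-complete to undecidable.

\section{Discussion}\label{sec:discussion}

\subsection{Why a one-weight model misses the effect}

Theorem~\ref{thm:escape} fails at $\varepsilon=0$. If $H$ is diagonal, a weight
in the dead zone sees a constant gradient, so for small $\alpha$ it leaves within
$O(1/\alpha)$ steps or never. A one-weight analysis sees only this case. Coupling
of arbitrarily small operator norm already destroys every computable bound.

The cause is a jump in the multiplier at a point where the forward value also
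jumps. Any rule with distinct nonzero multipliers for the two zeros has such a
jump. So does a three-state rule that damps the dead-zone gradient, such as
$\eta_+=\eta_-=\frac12$.

\subsection{Noise and finite precision}

The construction tolerates small changes in the initial weights. It relies on
exact cancellation in the updates, so we do not claim that it tolerates gradient
noise or changes in the loss. With fixed-precision latent weights the system has
finitely many states and escape is decidable. A general guarantee for SZT must
therefore use something beyond convexity, conditioning and small steps, such as
a quantitative noise assumption. We leave noisy training open, along with
negative multipliers when neither side of the dead zone descends.

\section{Conclusion}

For exact full-batch training on strongly convex least squares, we have shown:
\begin{itemize}
\item SZT has no computable escape-time bound, even for Hessians arbitrarily
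      close to the identity (Theorem~\ref{thm:escape}).
\item It has no computable iteration bound, even on runs that reach the target
      loss (Theorem~\ref{thm:loss}).
\item BT has an explicit escape-time bound, and its escape problem is
      PSPACE-complete (Theorems~\ref{thm:bt} and~\ref{thm:pspace}).
\item Among the rules considered, only those that pass or discard the dead-zone
      gradient have a decidable escape problem (Corollary~\ref{cor:dichotomy}).
\end{itemize}

\newpage\appendix

\section{A Counter Program}\label{app:program}

We assume $\eta_+>0$ in Appendices~\ref{app:program}--\ref{app:launch}. The other
case follows by the reflection $w\mapsto-w$, since no weight in the constructed
run equals zero before the escape time. Put $R=\lceil\eta_+\rceil$.

\subsection{The undecidable set}

Given a finite list of positive fractions and a positive integer $Z$, repeatedly
multiply $Z$ by the first fraction that gives an integer, and halt if there is
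none. Conway \cite{conway} showed that such lists simulate the register machines
of \cite{minsky}. In particular, there is a fixed list whose set of halting
inputs is r.e.-complete. Let $\U$ be the set of $n\ge2$ for which this list halts
on $n-1$.

Choose a large prime $\varpi$ dividing no denominator, and multiply every
fraction by $\varpi$, so that all fractions are at least $49+4R$. Powers of
$\varpi$ never affect which fraction applies. Hence, for every power $k$ of
$\varpi$, the new list halts on $k(n-1)$ exactly when $n\in\U$. We use the new
list from now on.

\subsection{Instruction set}

A program has two positive integer counters $C_1,C_2$ and a flag $f$, initially
$0$. For an integer $\delta$, the \emph{move} $\delta$ adds
$(1+\delta,1-\delta)$ to $(C_1,C_2)$. If this makes $C_j$ zero, then $C_j$ is
reset to $R$, and $f$ increases by one if $j=1$ and decreases by one if $j=2$.

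Fix $\sigma\in\{\pm1\}$. A program is a finite list of instructions of two kinds:
\begin{itemize}
\item \textsc{Move}$(\delta)$ performs move $\delta$ and goes to a specified
      instruction.
\item \textsc{Branch} performs move $\sigma$ if $f=0$ and move $-\sigma$ if
      $f=1$. Each case has its own next instruction.
\end{itemize}
A run is \emph{legal} if no counter becomes negative and $f$ stays in $\{0,1\}$.
The instruction \textsc{Halt} is a \textsc{Move}$(0)$ that goes to itself.

\begin{lemma}\label{lem:program}
There is a program whose run from $(C_1,C_2)=(2Z+2,R+2)$ is legal for every
$Z\ge1$, and reaches \textsc{Halt} exactly when the list halts on $Z$. It
executes at least one instruction per multiplication.
\end{lemma}

\begin{proof}
Let \textsc{Test} be a \textsc{Branch} followed, in each case, by the opposite
move. It reads $f$, adds $(2,2)$, and causes no reset. Write $V_j=C_j-2$.

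Let \textsc{Drain}$_1$ repeat ``\textsc{Move}$(-4)$; \textsc{Test}'' until $f=1$.
Each iteration adds $7$ to $V_2$. If $V_1\ge2$, it lowers $V_1$ by one. If
$V_1=1$, the move makes $C_1$ zero, and the loop ends with $V_1=R$. So the loop
runs $V_1$ times. Define \textsc{Drain}$_2$ symmetrically, using
\textsc{Move}$(4)$ and stopping when $f=0$.

A pass starts from $(V_1,V_2)=(2Z,R)$ with $f=0$. First run \textsc{Drain}$_1$,
which gives $(R,R+14Z)$. The finite control counts its $2Z$ iterations modulo
twice the product of all denominators. This identifies the first applicable
fraction $P/Q$, written in lowest terms, so that $Q\mid Z$. If there is none, go
to \textsc{Halt}.

Otherwise run \textsc{Drain}$_2$, which takes $R+14Z$ iterations. Group those
after the first $R$ into $Z/Q$ blocks of length $14Q$. After each block insert
$P-49Q$ copies of \textsc{Move}$(1)$, each of which adds $(2,0)$. After the first
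block omit $4R$ of them, which is possible because $P/Q\ge49+4R$. All of this
needs only finite control. The pass ends with $f=0$, $V_2=R$, and
\[
 V_1=R+7(R+14Z)+2\big((P-49Q)Z/Q-4R\big)=2(P/Q)Z.
\]
Now start the next pass.
\end{proof}

\section{Running a Program with a Quadratic Loss}\label{app:machine}

\subsection{Normalized training}

\emph{Normalized training} is \eqref{eq:train} with $\partial_i\Loss$ replaced by
$\partial_i\Loss/H_{ii}$. The \emph{normalized Hessian} is
$\widehat H_{ij}=H_{ij}/\sqrt{H_{ii}H_{jj}}$. The next lemma converts normalized
training into ordinary training.

\begin{lemma}[Copying]\label{lem:copy}
Choose a positive integer $m$ such that every $m_i=mH_{ii}$ is an integer.
Replace weight $i$ by $m_i$ copies, with values $v'_{ik}$ and mean $\bar v_i$,
and put
\begin{equation}\label{eq:copy}
 \Loss'(v')=m\Loss(\bar v)+\tfrac12\sum_{i,k}(v'_{ik}-\bar v_i)^2.
\end{equation}
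If the copies of each weight start equal, ordinary training on $\Loss'$
reproduces normalized training on $\Loss$, with excess loss multiplied by $m$.
The Hessian of $\Loss'$ is orthogonally similar to $\widehat H\oplus I$.
\end{lemma}

\begin{proof}
We have $\partial_{ik}\Loss'=\partial_i\Loss(\bar v)/H_{ii}+(v'_{ik}-\bar v_i)$,
and the last term vanishes when the copies agree. The minimum of $\Loss'$ on its
cube is $m\Loss(v^\star)$. In the orthonormal basis formed by the block
indicators divided by $\sqrt{m_i}$, the Hessian has entries
$mH_{ij}/\sqrt{m_im_j}=\widehat H_{ij}$. On the orthogonal complement it is the
identity.
\end{proof}

\subsection{Coordinates near a threshold}

A \emph{unit} is a weight with a home threshold $\vartheta_i\in\{\pm\Delta\}$ and
an orientation $s_i\in\{\pm1\}$. Write
\[
 w_i=\vartheta_i+s_i\alpha u_i/H_{ii},\qquad x_i=\one\{u_i>0\}.
\]
The unit \emph{fires} when $u_i>0$ and \emph{rests} when $u_i<0$. As long as
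$u_i\ne0$ and $w_i$ has the sign of $\vartheta_i$, its forward value is a
constant plus $s_ix_i$.

Using this affine change of variables, we specify the loss as
$\frac12x^\top Ax-b^\top x$, where $H_{ij}=s_is_jA_{ij}$. Normalized training
becomes
\begin{equation}\label{eq:unit}
 u_i(t+1)=u_i(t)+h_i(t)\,\big(b-Ax(t)\big)_i.
\end{equation}
A unit has \emph{type} $(p,r)$ if its multiplier is $p$ at rest and $r$ when
firing. At the threshold $\pm\Delta$, resting inside the dead zone gives type
$(\eta_\pm,1)$, and resting outside gives type $(1,\eta_\pm)$.

\subsection{The machine}

Pick $\eta\in\{\eta_+,\eta_-\}\setminus\{0,1\}$. Gates live at the corresponding
threshold. Their type is $(p,r)=(1,\eta)$ if $0<\eta<1$, and $(p,r)=(\eta,1)$
otherwise. In all cases $r>0$ and $p/(p-r)>0$. For a large rational $a$, put
$J=ra/(p-r)$. Then
\begin{equation}\label{eq:cancel}
 \boxed{~r(a+J)=pJ=:\Gamma>0.~}
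\end{equation}
This identity is the cancellation on which the construction rests. It has no
solution when $p=r$.

Take the program of Lemma~\ref{lem:program} with $\sigma=\sgn p$, and build a
directed graph with one vertex per instruction. For each outcome of an
instruction, add an \emph{even} edge to a fresh vertex and an \emph{odd} edge
from there to the next instruction. For an even edge $e$, let $\delta_e$ be its
move and $\pi_e=1$. For an odd edge, let $\delta_e=0$ and $\pi_e=-1$. Let
$\iota_e$ be the indicator vector of the head of $e$ minus that of its tail, and
put
\[
 M=16|p|,\qquad B_{ee'}=M\langle\iota_e,\iota_{e'}\rangle.
\]

The machine has one gate per edge, a clock, and two counters. The clock rests
inside the dead zone at $+\Delta$, and the counters rest outside at $+\Delta$.
For a large rational $\Lambda$, the following table defines $b$ and the symmetric
matrix $A$. Unlisted entries are zero.

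\begin{center}\small
\begin{tabular}{@{}lcccc@{}}
\toprule
Unit $i$ & Type & $A_{ii}$ & $b_i$ & $A_{ie}$, gate $e\ne i$\\ \midrule
gate $e'$ & $(p,r)$ & $a+B_{e'e'}/r$ & $\pi_{e'}J$ & $B_{e'e}/p$\\
clock & $(\eta_+,1)$ & $\Lambda+\Lambda/\eta_+-4J$ & $\Lambda/\eta_+-2J$ & $2\pi_eJ$\\
counter 1 & $(1,\eta_+)$ & $(R+\frac12)/\eta_+-\frac12$ & $-\frac12$ & $\delta_e$\\[2pt]
counter 2 & $(1,\eta_+)$ & $(R+\frac12)/\eta_+-\frac12$ & $-\frac12$ & $-\delta_e$\\
\bottomrule
\end{tabular}
\end{center}

A legal run traverses an edge $e(t)$ at each \emph{machine time} $t=0,1,\dots$,
with even edges at even times. Let $z_t$ be the indicator of the tail of $e(t)$.
We regard each move as occurring in an even step, and any resulting reset and
flag change as occurring in the following odd step. Let $f_t$ be the flag at the
start of step $t$.

Put $\theta_e=p\delta_e/2$ for the two even edges of a \textsc{Branch}, and
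$\theta_e=M/2$ for all other edges. Define
\[
 D_e(t)=\theta_e-M\big(1+\langle\iota_e,z_t\rangle\big)-p\delta_ef_t.
\]

\begin{lemma}[Exact simulation]\label{lem:machine}
For every legal run, the following sequences solve \eqref{eq:unit}:
\begin{align*}
 u_e(t)&=D_e(t)-\Gamma\,\one\{e\text{ and }t\text{ have different parity}\},\\
 u_\clk(t)&=(-1)^t\Lambda/2,\\
 u_j(t)&=-C_j,\qquad u_j(t+1)=\tfrac12-C_j'\qquad(t\text{ even},\ j=1,2).
\end{align*}
Here $C_j\ge1$ is the counter before the move at time $t$, and $C_j'\ge0$ is its
value after the move and before any reset. All these sequences are bounded away
from zero, uniformly over runs.
\end{lemma}

\begin{proof}
\emph{Signs.} Since $|\delta_e|\le4$, we have $|p\delta_ef_t|\le M/4$. If the run
is not at the tail of $e$, then $\langle\iota_e,z_t\rangle\ge0$, so
$D_e(t)\le-M/4$. If it is at the tail, then $D_e(t)=\theta_e-p\delta_ef_t$. For
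an ordinary edge this is at least $M/4$. For a branch edge it is
$p\delta_e(\frac12-f_t)=\pm|p|/2$, and is positive exactly for the branch taken.

Hence $e(t)$ is the only gate that fires at time $t$. The clock fires at even
times. Counter $j$ fires exactly at the odd times following a move with
$C_j'=0$. In particular $f_{t+1}-f_t=x_1(t)-x_2(t)$. Since also
$z_{t+1}-z_t=\iota_{e(t)}$,
\begin{equation}\label{eq:D}
 D_e(t+1)-D_e(t)=-B_{e,e(t)}-p\delta_e\big(x_1(t)-x_2(t)\big).
\end{equation}

\emph{Gates.} The bias and the clock contribute $\pi_eJ(1-2x_\clk)$ to
$(b-Ax)_e$. This is $-J$ when $e$ and $t$ have the same parity, and $J$
otherwise. The increment of a resting gate is therefore the right side of
\eqref{eq:D} plus $-\Gamma$ or $\Gamma$, respectively, as required.

For the firing gate $e=e(t)$, we have $\delta_e(x_1-x_2)=0$, because counters
fire only at odd times and odd edges have $\delta_e=0$. By \eqref{eq:cancel},
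its increment is
\[
 r(-J-a-B_{ee}/r)=-\Gamma-B_{ee},
\]
which is again as required.

\emph{Clock.} Its increment is $b_\clk-A_{\clk,\clk}-2J=-\Lambda$ at even times,
and $\eta_+(b_\clk+2J)=\Lambda$ at odd times.

\emph{Counters.} At an even time their increments are $-\frac12-\delta_{e(t)}$
and $-\frac12+\delta_{e(t)}$, which take $-C_j$ to $\frac12-C_j'$. At the next
step a resting counter moves to $-C_j'$. A firing counter moves to
$\frac12-\eta_+(\frac12+A_{jj})=-R$.
\end{proof}

The gate and clock coordinates are uniformly bounded, and the counter coordinates
are at most $\frac12$. So, for all sufficiently small $\alpha$, every unit stays
on its own side of zero and at distance at least $\Delta/2$ from it. The use of
\eqref{eq:unit} is therefore valid.

\paragraph{The escaping weight.}
Let $e^*$ be the even edge of \textsc{Halt}. Add a weight $o$ with code $0^+$,
and add $\frac12v_o^2-v_ox_{e^*}$ to the loss. While $v_o=0$, this does not affect
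the machine. The weight $w_o$ is stationary until \textsc{Halt} is reached, and
then rises by $\alpha\eta_+$ every two steps. It escapes exactly when the program
reaches \textsc{Halt}.

\paragraph{Conditioning.}
The number of weights is independent of $a$ and $\Lambda$. The off-diagonal
entries of $\widehat H$ are $O(1/a)$ between gates, and $O(a^{-1/2})$ between a
gate and a counter or $o$. For $\Lambda\gg a$, they are $O(\sqrt{a/\Lambda})$
between a gate and the clock. All others vanish. Choosing first $a$ and then
$\Lambda$ large makes $\widehat H$ arbitrarily close to $I$. In particular, the
loss is strongly convex.

\section{Starting Near the Origin}\label{app:launch}

\subsection{Launchers}

A \emph{launcher} is an extra weight that steers the others while it crosses the
dead zone, and has no effect on them afterward.

\begin{lemma}\label{lem:launch}
Fix a loss $\Loss$, a ternary vector $v^\circ$, a rational vector $\gamma$, and a
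rational $S\ge2\eta_+$. One can add a weight $\lambda$ and extend the loss so
that, in normalized training:
\begin{enumerate}
\item If $v=v^\circ$ and $\lambda$ has code $0^+$, the old weights have
      normalized gradient $\gamma$, and $w_\lambda$ rises by $\alpha S$.
\item Once $v_\lambda=1$, it stays $1$, and the old weights train on $\Loss$.
\item The excess loss is unchanged when $v_\lambda=1$, and exceeds any prescribed
      constant when $v_\lambda=0$.
\item The new normalized Hessian is arbitrarily close to $\widehat H\oplus1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g_i=H_{ii}\gamma_i-\partial_i\Loss(v^\circ)$ and use the loss
\[
 \Loss(v)+(1-v_\lambda)\langle g,v-v^\circ\rangle
 +\tfrac12\Lambda'(v_\lambda-S/\eta_+)^2,
\]
with $\Lambda'$ large and rational. Differentiating gives (1). On the whole cube,
the derivative in $v_\lambda$ is at most $-\Lambda'+2\|g\|_1$. Thus $w_\lambda$
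keeps rising once it is outside, and the minimum over the cube has
$v_\lambda=1$. This gives (2) and (3). The new normalized off-diagonal entries
are $-g_i/\sqrt{H_{ii}\Lambda'}$, which gives (4).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:escape}}

To start the machine on input $Z$, each unit other than counter 1 must be at
$\vartheta_i+\alpha\zeta_i$, where $\zeta_i=s_iu_i(0)/A_{ii}$ is nonzero and
independent of $Z$. Counter 1 must be at
$\Delta+\alpha(\zeta_1+2Z/A_{11})$, where $\zeta_1=2/A_{11}$.

Choose a power $k$ of $\varpi$ so large that $S=2k/A_{11}$ exceeds $2\eta_+$ and
every $|\zeta_i|$. Put $\alpha_0=\Delta/S$, so that $\Delta=n\alpha S$. We use two
launchers and the following schedule. Positions and velocities are in units of
$\alpha$.

\begin{center}\small
\begin{tabular}{@{}lccc@{}}
\toprule
Weight & Initial position & Stage 1 velocity & Stage 2 velocity\\
 & & ($n$ steps) & ($n-1$ steps)\\ \midrule
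launcher 1 & $S/2$ & $S$ & stays outside\\
launcher 2 & $3S/2$ & $0$ & $S$\\
counter 1 & $\zeta_1$ & $S$ & $S$\\
other unit $i$ & $\zeta_i+S\sgn\vartheta_i$ & $0$ & $S\sgn\vartheta_i$\\
weight $o$ & $\zeta_o$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

Here $\zeta_o=1/(2m_0)$, where $m_0$ is a common denominator of $S$ and $\eta_+$.

For large $n$, all codes are constant during each stage. Launcher 1 and counter 1
leave the dead zone exactly at time $n$. No other weight leaves before time
$2n-1$, when launcher 2 does. Every moving weight has a nonzero multiplier, so
each listed velocity corresponds to a fixed rational normalized gradient. We can
therefore realize the schedule by applying Lemma~\ref{lem:launch} twice, first
for stage 2 and then for stage 1. The resulting loss does not depend on $n$.

At time $2n-1$ the machine is in its starting position for $Z=k(n-1)$. By
Lemmas~\ref{lem:program} and~\ref{lem:machine}, weight $o$ escapes exactly when
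$n\in\U$. Lemma~\ref{lem:copy} turns this into ordinary training with the required
spectrum. We designate any one copy of $o$.

Up to and including the escape time, every weight stays at least $c_0\alpha$ from
$\{0,\pm\Delta\}$, for some $c_0>0$ independent of $n$. This follows from the
schedule, from Lemma~\ref{lem:machine}, and from the choice of $\zeta_o$.
Increments depend only on codes. By induction on time, changing each initial
weight by less than $c_0\alpha$ therefore changes no code in that period. This
gives the open box $\B$.

Finally, $\tau_o$ is at least the number of multiplications performed by the
list. If that number were at most $F(n)$ for all but finitely many $n\in\U$, with
$F$ computable, then $\U$ would be decidable. \qed

\section{Proof of Theorem~\ref{thm:loss}}\label{app:latch}

Use the machine of Appendix~\ref{app:machine} for SZT, without weight $o$. Add a
\emph{latch}, a unit that rests outside the dead zone at $-\Delta$. Write $y$ for
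its firing variable, so that its forward value is $y-1$. With
$\beta=\varepsilon/6$ and $\gamma=\frac12+\beta$, add to the loss
\[
 \Lambda\big[\gamma y(2x_\clk-1)+(\gamma^2+\beta)y^2\big]-y\,x_{e^*}.
\]
Since $\eta_+=1$, the total loss is, up to a constant,
\begin{equation}\label{eq:heavy}
 \Lambda\big[(x_\clk-\tfrac12+\gamma y)^2+\beta y^2\big]+\Loss_1,
\end{equation}
where the quadratic $\Loss_1$ does not depend on $\Lambda$. Below, $O(1)$ is
uniform on the cube as $\Lambda\to\infty$ with $a$ fixed. The bracket in
\eqref{eq:heavy} has minimum zero on the cube, so the excess loss is $\Lambda$
times the bracket, plus $O(1)$.

\emph{Before the latch fires.} While $y=0$, the machine is unaffected and the
excess loss is $\Lambda/4+O(1)$. The increment of the latch is
$-\Lambda\gamma(2x_\clk-1)+x_{e^*}$. Start it at $u_y(0)=-\frac12$. It alternates
between $-\frac12$ and $-\frac12-\Lambda\gamma$ until $e^*$ first fires, at an
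even time $t$. Then $u_y(t+1)=\frac12-\Lambda\gamma<0$ and $u_y(t+2)=\frac12$, so
the latch enters the dead zone at time $t+2$.

\emph{After the latch fires.} Whenever $y=1$ and $x_\clk\in\{0,1\}$, the gradients
of the clock and the latch are
\[
 2\Lambda(x_\clk+\beta)+O(1)\quad\text{and}\quad
 2\Lambda\big(\gamma(x_\clk+\beta)+\beta\big)+O(1).
\]
Both are positive for large $\Lambda$. Since $u_\clk(t+2)=\Lambda/2$, the clock
enters the dead zone at time $t+3$. For large $n$ all steps are shorter than
$\Delta$, so by Section~\ref{sec:trap} both weights stay there forever. From then
on $(x_\clk,y)=(0,1)$, and the excess loss is
\[
 \Lambda(\beta^2+\beta)+O(1)\le\tfrac7{36}\varepsilon\Lambda+O(1).
\]
For large $\Lambda$, the excess loss is thus at least $\Lambda/5$ before the
latch fires, and at most $\varepsilon\Lambda/5$ from time $t+3$ on.

\emph{Conditioning.} Choosing first $a$ and then $\Lambda$ large makes
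$\widehat H$ arbitrarily close to
$I\oplus\left(\begin{smallmatrix}1&\omega\\ \omega&1\end{smallmatrix}\right)$,
where $\omega=\gamma/\sqrt{\gamma^2+\beta}$. Since $\gamma\le\frac23$ and
$\beta\le\frac16$, the condition number of this limit is
\[
 \frac{1+\omega}{1-\omega}<\frac4{1-\omega^2}
 =\frac{4(\gamma^2+\beta)}\beta\le\frac{44}{3\varepsilon}<\frac{15}\varepsilon.
\]

\emph{Launching and copying.} Proceed as in Appendix~\ref{app:launch}, treating
the latch as one more unit. By Lemma~\ref{lem:launch}(3), we can keep the excess
loss above $\Lambda/5$ during the launch. The margin argument gives an open box
on which the codes are unchanged through machine time $t+3$, or forever if the
program does not halt.

After that time, perturbed copies of a gate or counter may disagree. This does no
harm. The gradient estimates for the clock, latch and launchers hold for all gate
and counter values in the cube, so the copies of these weights keep their forward
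values. The second term of \eqref{eq:copy} then involves only gates and counters.
It is $m\cdot O(1)$, because their diagonal entries do not depend on $\Lambda$,
and is absorbed by taking $\Lambda$ large.

Divide the loss by $m\Lambda/5$ and multiply $\alpha_0$ by the same number. This
leaves the trajectory unchanged and gives (1) and (2). The excess loss cannot
fall below $1$ before the program reaches \textsc{Halt}, so the last claim follows
as in Theorem~\ref{thm:escape}. \qed

\section{Proofs for Balanced Ternary}\label{app:bt}

\subsection{Proof of Theorem~\ref{thm:bt}}

Let $g^\star=\nabla\Loss(v^\star)$ and $\xi_t=\sum_{s<t}(v_s-v^\star)$. Summing
\eqref{eq:train} gives
\begin{equation}\label{eq:sum}
 w_t=w_0-\alpha tg^\star-\alpha H\xi_t.
\end{equation}
Suppose $v_{t,j}>v_j^\star$. Then $v_{t,j}\ge0$, so $w_{t,j}\ge-\Delta$. Also
$v_j^\star<1$, so optimality gives $g_j^\star\ge0$. By \eqref{eq:sum},
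$(H\xi_t)_j\le(\|w_0\|_\infty+\Delta)/\alpha$, and hence $(H\xi_{t+1})_j\le K$.
Together with the symmetric statement, this gives
\begin{equation}\label{eq:descent}
 |(H\xi_{t+1})_j|>K\ \Longrightarrow\
 (\xi_{t+1}-\xi_t)_j\,(H\xi_{t+1})_j\le0.
\end{equation}

\emph{A potential.} Write $\|\xi\|_H^2=\xi^\top H\xi$. For
$I\subseteq\{1,\dots,d\}$, let $\phi_I(\xi)$ be the squared $H$-distance from
$\xi$ to the coordinate subspace $\mathbb R^I$. Put
\[
 N_k=\frac{K^2}\mu\big((4\chi)^k-1\big),\qquad
 \Phi(\xi)=\max_I\big(N_{|I|}+\phi_I(\xi)\big).
\]
These constants satisfy
\begin{equation}\label{eq:gap}
 \mu(N_{k+1}-N_k)>2\chi\mu N_k+2K^2\ge\big(\sqrt{\chi\mu N_k}+K\big)^2.
\end{equation}

We claim $\Phi(\xi_{t+1})\le\Phi(\xi_t)$. Let $I$ attain the maximum at
$\xi=\xi_{t+1}$, and put $k=|I|$. Let $\nu$ be the component of $\xi$ that is
$H$-orthogonal to $\mathbb R^I$. Then $(H\nu)_j=0$ for $j\in I$, and
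$\nabla\phi_I(\xi)=2H\nu$.

Fix $j\notin I$. The $j$th coordinate vector has squared $H$-distance at least
$\mu$ from $\mathbb R^I$. The projection formula and the maximality of $I$ give
\[
 (H\nu)_j^2\ge\mu\big(\phi_I(\xi)-\phi_{I\cup\{j\}}(\xi)\big)\ge\mu(N_{k+1}-N_k).
\]
Maximality also gives $\|\xi-\nu\|_H^2=\phi_\emptyset(\xi)-\phi_I(\xi)\le N_k$.
By Cauchy--Schwarz, $|(H(\xi-\nu))_j|\le\sqrt{\chi\mu N_k}$. Thus, by
\eqref{eq:gap}, $(H\xi)_j$ has the sign of $(H\nu)_j$ and magnitude above $K$.

Now \eqref{eq:descent} yields $\langle\xi_{t+1}-\xi_t,H\nu\rangle\le0$. Since
$\phi_I$ is convex, $\phi_I(\xi_t)\ge\phi_I(\xi_{t+1})$, which proves the claim.
Hence $\mu\|\xi_t\|_2^2\le\Phi(\xi_t)\le\Phi(0)=N_d$, and \eqref{eq:disc} follows.

\emph{Periodicity.} Let $\rho$ be the right side of \eqref{eq:disc}. If
$g_j^\star\ne0$, then \eqref{eq:sum} shows that $q_{t,j}=-\sgn g_j^\star$ for all
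$t>(K+\chi\mu\rho)/|g_j^\star|$. Let $t_0$ be the largest of these times, or $0$
if $g^\star=0$. If $g_j^\star=0$, then $w_{t,j}$ is a function of $\xi_t$. So for
$t>t_0$, both $q_t$ and $\xi_{t+1}$ are functions of $\xi_t$.

The non-boundary coordinates of $v^\star$ solve a nonsingular rational linear
system, so $v^\star$ has a common denominator $D$. Then $\xi_t$ lies in
$D^{-1}\mathbb Z^d$ and takes at most $(2D\rho+1)^d$ values. The code sequence is
therefore eventually periodic, and all its values appear by time
$t_0+1+(2D\rho+1)^d$.

For a fixed loss this is $O(\alpha^{-d})$. For rational inputs, Cramer's rule
bounds $D$, $1/\mu$, $\chi$, and the reciprocals of the nonzero $|g_j^\star|$ by
$2^{\operatorname{poly}(\ell)}$. \qed

\subsection{Proof of Theorem~\ref{thm:pspace}}

By Theorem~\ref{thm:bt}, it suffices to simulate $2^{\operatorname{poly}(\ell)}$
steps. The weights have polynomial bit length throughout, so the problem is in
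PSPACE.

For hardness, consider threshold networks
\[
 z_j(t)=\one\{D_j(t)>0\},\qquad D(t)=\theta-Wz(t-1),
\]
with integer $W$, thresholds in $\mathbb Z+\frac12$, and a given $z(-1)$. It is
PSPACE-hard to decide whether an initially inactive node $j^*$ ever turns on.
Indeed, write a polynomial-space Turing machine as a cellular automaton, with one
node for each cell and symbol. AND nodes detect triples of neighboring symbols,
and each symbol node is the OR of the triples that produce it. Two network steps
then simulate one machine step, and $j^*$ is the OR of the accepting symbols.

For each node $j$ and $l\in\{0,1,2\}$, take a unit $(j,l)$ resting inside at
$+\Delta$. Reading $l$ modulo $3$, give it diagonal $3\Lambda$, coupling $W_{jj'}$
with $(j',l-1)$, and bias $\Lambda+\frac13\sum_{j'}(W_{jj'}+W_{j'j})$. For
$t\equiv l\pmod3$, its intended firing values at times $t,t+1,t+2$ are
\[
 z_j(t),\qquad 1-z_j(t),\qquad 0.
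\]
Define $u$ by inserting this pattern in \eqref{eq:unit}, with $u_{j,l}(0)$ chosen
so that $u_{j,l}(l)=D_j(l)$. We check that its signs agree with the pattern.

Over those three steps, $(j,l)$ and every $(j',l+1)$ fire once, while $(j',l-1)$
fires $1-z_{j'}(t-1)+z_{j'}(t+2)$ times. The total increment is therefore
$D_j(t+3)-D_j(t)$, so $u_{j,l}(t)=D_j(t)$ whenever $t\equiv l$. Stepping backward
from $t+3$ gives
\[
 u_{j,l}(t+2)=-\Lambda+O(K'),\qquad
 u_{j,l}(t+1)=\Lambda\big(1-3z_j(t)\big)+O(K'),
\]
where $K'=\|\theta\|_\infty+\sum|W_{jj'}|$. For $\Lambda\gg K'$ all signs are as
intended.

Add one more unit $o$ resting inside at $+\Delta$, with diagonal $3\Lambda$, bias
$-1$, coupling $-1$ with each $(j^*,l)$, and $u_o(0)=-\frac12$. Until it fires,
its increment is $z_{j^*}(t)-z_{j^*}(t-1)$, so $u_o(t)=z_{j^*}(t-1)-\frac12$. It
escapes exactly when $j^*$ turns on.

Finally, divide the loss by $3\Lambda$ and take $\alpha=\Delta/2$. Ordinary and
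normalized training then coincide, and all weights stay positive up to the
escape time because $|u|\le3\Lambda$. A polynomially large $\Lambda$ gives the
required spectrum. \qed

\subsection{Proof of Corollary~\ref{cor:dichotomy}}

Suppose both multipliers lie in $\{0,1\}$. A weight whose multiplier is zero
never moves again. The remaining weights follow BT on a strongly convex quadratic
until another one freezes. Theorem~\ref{thm:bt} gives a computable time by which
the next freeze or the escape must occur, if either ever does. Simulate up to the
first such event or that time, and restart after a freeze. There are at most $d$
restarts, so this decides the problem.

In every other case, the problem is r.e.\ by direct simulation. It is r.e.-hard
by Theorem~\ref{thm:escape}, applied with a rational point of $\B$. \qed

\end{document}
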